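# How Much Variance Regularization Survives the Multilinear Relaxation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) over a $\chi^2$ ball aids generalization by penalizing variance. Staib, Wilder and Jegelka made it tractable for submodular functions by passing to the multilinear extension. However, a fractional solution can diversify away its empirical variance while remaining overfit. We determine, up to logarithmic factors, how much of the statistical benefit survives. Consider $n$ samples, $N$ items, a budget $k$, and $[0,1]$-valued functions whose singletons are worth at most $b$. As the radius grows, the robust value overestimates the true value first by $\sqrt{k/n}$, then by $k/n+\sqrt{bk/n}$, and finally by $k/n+\sqrt{bk\min\{N,n\}}/n$. We also find the minimax regret against fractional solutions of any given variance, and show that DRO attains it using two radii. If arbitrary distributions over sets are allowed, the benefit can vanish at every radius. Our main tool is a general DRO bound whose remainder is an entropy integral that can be much smaller than the radius.

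## 1 Introduction

Submodular objectives in influence maximization, facility location and summarization are often expectations over an unknown distribution $P$, of which we see only samples $f_1,\dots,f_n$. A set of $k$ items that maximizes the sample average can lose about $\sqrt{k/n}$ on the true objective. A variance penalty reduces this loss to about $k/n$ when some good set has low variance.

Staib, Wilder and Jegelka [13] implement such a penalty through DRO. Since the robust problem over sets is hard, they optimize over product distributions, encoded by fractional vectors $x$. This changes the quantity being penalized. The adversary now responds to the expected value of a random set, so the penalty is the variance of an average over sets.

To see why this matters, take many independent items with equal means, and spread the budget over those that were lucky on the sample. The inflated empirical mean is preserved, while the variance that should have exposed it disappears. This raises a question: *what does the relaxed robust objective guarantee about the true distribution?*

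We give four results. **1.** We determine how much the relaxed objective can overestimate the truth. As a function of the radius, the answer is a staircase with drops near $k$ and near $N$. **2.** We find the optimal variance-dependent regret against fractional solutions, and prove that relaxed DRO attains it. **3.** We show that relaxation causes real losses against a set with no variance at all, and that correlated randomization can erase the whole gain over the sample average. **4.** We improve the remainder in the standard generalization bound for $\chi^2$ DRO, for general function classes.

**Related Work.** Variance penalties were analyzed by Maurer and Pontil [8], and through DRO by Duchi and Namkoong [6]; see [7] for a survey. In these bounds, the radius $\rho$ must exceed the complexity of the class, and the remainder has order $\rho/n$. For the multilinear extension, covering gives a remainder of about $N/n$. Staib et al. [13] prove that DRO coincides with a variance penalty at fractional points of large variance. They do not bound the generalization error of the relaxed maximizer. To our knowledge, that error has not been determined.

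Randomized solutions are common in robust submodular optimization [4, 17], and Delage et al. [5] study when randomization improves a robust objective. We study whether the improvement persists out of sample. The closest statistical result is the PAC-Bayes inequality of Tolstikhin and Seldin [15], which uses the average of the variances. Our Lemma 3.2 combines that idea with submodular concentration [2, 16].

Several other tools are borrowed. We use Maurey's sampling argument as in the margin bounds of Schapire et al. [10]. Integrals of the first power of entropy appear in Bernstein-type chaining [14], and scale-sensitive covers underlie the optimistic rates of [12]. Hadamard matrices are the classical hard case for discrepancy [11]. Hiding information at well-separated sets of a submodular function follows [1, 9].

## 2 Fractional Solutions and Distributional Robustness

### 2.1 The relaxed objective

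Let $|V|=N$. Let $\mathcal F_b$ be the monotone submodular functions $f:2^V\to[0,1]$ with $f(\emptyset)=0$ and $f(\{j\})\le b$ for all $j$. We observe $n$ iid samples from a distribution $P$ on $\mathcal F_b$, and write $f_P=\mathbb E_{f\sim P}f$. Sets of size at most $k$ are feasible.

Throughout, $c,C,C_0$ are positive absolute constants, with $C_0$ large, and
$$4\le k\le n,\qquad N\ge C_0k,\qquad 1/k\le b\le1,\qquad L=10\ln(nN).$$
Tildes hide constants and powers of $L$. We write $u\ll v$ when $u\le v/L^C$ for a suitable $C$.

Let $\mathcal X=\{x\in[0,1]^V:\sum_jx_j\le k\}$. The multilinear extension of $f$ is $F(x)=\mathbb E_{S\sim x}f(S)$, where $S$ contains each $j$ independently with probability $x_j$. The relaxation of [13] maximizes
$$G_\rho(x)=\min_{p\in\mathcal P_{\rho,n}}\sum_{i=1}^np_iF_i(x),\qquad \mathcal P_{\rho,n}=\Big\{p\ge0:\ \sum_ip_i=1,\ \tfrac12\|np-\mathbf 1\|_2^2\le\rho\Big\}.$$

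Let $\hat F(x)$ and $s^2(x)$ be the empirical mean and variance of $F(x)$, and let $F_P(x)$ and $\sigma^2(x)$ be their population versions. A solution is *riskless* if its population variance is zero. We use the variance expansion [6, 13]
$$0\le G_\rho(x)-\Big(\hat F(x)-s(x)\sqrt{2\rho/n}\Big)\le 2\rho/n.\tag{1}$$

### 2.2 What the robust value certifies

**Definition 2.1.** The *optimism* at radius $\rho$ is
$$\Delta(\rho)=\sup_P\ \mathbb E\sup_{x\in\mathcal X}\big[G_\rho(x)-F_P(x)\big].$$

Restricted to integral $x$, this quantity is $\tilde O(k/n)$ once $\rho\gg k$. The fractional problem behaves differently.

**Theorem 2.1.**
$$\Delta(\rho)=\begin{cases}\tilde\Theta\big(\sqrt{k/n}\big)&\text{if }\rho\ll k,\\[2pt] \tilde\Theta\big(k/n+\sqrt{bk/n}\big)&\text{if }k\ll\rho\ll N,\\[2pt] \tilde\Theta\big(k/n+\sqrt{bk\min\{N,n\}}/n\big)&\text{if }\rho\gg N.\end{cases}$$

The last line holds even when the ball is the entire simplex. Thus robustness improves on $\sqrt{k/n}$ through two separate mechanisms: items that are individually small, and samples that outnumber the items. If $b=1$ and $N\ge n$, no radius helps by more than logarithmic factors.

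### 2.3 The optimal tradeoff between bias and variance

**Definition 2.2.** For $\sigma\in[0,1]$, the *minimax regret* is
$$R(\sigma)=\inf_{\hat S}\ \sup_{P,\ x\in\mathcal X:\ \sigma(x)\le\sigma}\big[F_P(x)-\mathbb Ef_P(\hat S)\big],$$
where $\hat S$ ranges over randomized rules that map the sample to a feasible set.

**Theorem 2.2.**
$$R(\sigma)=\tilde\Theta\left(\frac kn+\sigma\sqrt{\frac kn}+\min\left\{\sqrt{\frac{bk}n},\ \ \sigma\sqrt{\frac Nn}+\frac{\sqrt{bkN}}n\right\}\right).$$
One rule attains this rate for all $\sigma$: maximize $G_\rho$ at two radii, keep the solution with the better lower confidence bound, and round it.

The two definitions are closely linked. Swap rounding [3] turns any $x\in\mathcal X$ into a random feasible $S$ with $\mathbb Ef(S)\ge F(x)$ for every $f\in\mathcal F_b$, without access to $f$. If $\hat x$ maximizes $G_\rho$, then (1) gives
$$\mathbb EF_P(\hat x)\ge\mathbb EG_\rho(x)-\Delta(\rho)\ge F_P(x)-\sigma(x)\sqrt{2\rho/n}-\Delta(\rho)$$
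for every $x$. Hence
$$R(\sigma)\le\Delta(\rho)+\sigma\sqrt{2\rho/n}.\tag{2}$$

### 2.4 The cost of randomizing

DRO over sets, with $\rho\gg k$, comes within $\tilde O(k/n)$ of every riskless set. The relaxation loses this guarantee.

**Theorem 2.3.** Let $N\gg k$. For every $\rho$ and every rule for selecting a maximizer $\hat x$ of $G_\rho$, there are a distribution $P$ and a riskless feasible set $S_0$ such that
$$f_P(S_0)-\mathbb EF_P(\hat x)=\tilde\Omega\big(\sqrt{bk\min\{N,n\}}/n\big).$$
If $\rho\ll N$, the loss can be made $\tilde\Omega(\sqrt{bk/n})$.

One can also maximize $\min_p\sum_ip_i\mathbb E_{S\sim\mathcal D}f_i(S)$ over all distributions $\mathcal D$ on feasible sets, as in [4, 17]. This avoids the correlation gap, but can be statistically much worse.

**Theorem 2.4.** Let $d=k\ln(N/k)$ and $d\le n\le e^{d/20}$. There is a distribution on $\mathcal F_{1/k}$ with a riskless optimal set $S_0$ for which the following holds with probability at least $1/2$. For every radius, every maximizing $\mathcal D$ satisfies
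$$\mathbb E_{S\sim\mathcal D}f_P(S)\le f_P(S_0)-c\sqrt{d/n}.$$

Maximizing the sample average already has regret $O(\sqrt{d/n})$ for every $P$, by Hoeffding's inequality. For example, take $b=1/k$, $N\ge n$, and $n$ as in Theorem 2.4. Up to logarithms, the loss against a riskless set at the best radius is as follows.

| Decisions | Loss |
|---|---|
| Sets | at most $k/n$ |
| Product distributions | at most $k/n+1/\sqrt n$, and at least $1/\sqrt n$ |
| Arbitrary distributions | at least $\sqrt{k/n}$ |

## 3 Approach to the Upper Bounds

**Rounding variance.** Independent randomization can hide only a limited amount of variance, because submodular functions concentrate. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** Let $f\in\mathcal F_b$ and $x\in\mathcal X$. For an integer $\ell\ge1$, draw $x'_j\sim\mathrm{Bin}(\ell,x_j)/\ell$ independently. Then $\mathbb EF(x')=F(x)$ and $\operatorname{Var}F(x')\le b/\ell$. For $0<\eta\le1$,
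$$\Pr\big(|F(x')-F(x)|>\eta\big)\le2e^{-\ell\eta^2/(3b)}.$$

**Lemma 3.2.** Let $t=k\ln N+\ln(6n)$. With probability at least $1-1/n$, every $x\in\mathcal X$ satisfies
$$\hat F(x)-F_P(x)\le2\big(s(x)+\sqrt b\big)\sqrt{t/n}+5t/n.$$
By (1), it follows that $G_\rho(x)-F_P(x)\le e_1:=2\sqrt{bt/n}+9t/n$ for all $\rho\ge\rho_1:=2t$.

**An entropy integral for DRO.** At larger radii, the usual remainder $N/n$ is too pessimistic. It allows a solution to use all $N$ degrees of freedom to conceal rare losses of constant size. In fact, most of those degrees of freedom affect the objective only at a fine scale. The following result exploits this for any function class.

Let $\mathcal H$ be a finite class of functions $h:\Omega\to[0,1]$. Call a nonincreasing function $H$ an *entropy bound* for $\mathcal H$ if, for each $\eta\in(0,1]$, there is a family $\mathcal N_\eta$ of at most $e^{H(\eta)}$ functions with the following property. Every $h\in\mathcal H$ has a random approximation $h'\in\mathcal N_\eta$ such that
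$$\Pr\big(|h'(\omega)-h(\omega)|>\eta\big)\le1/n\quad\text{for every }\omega\in\Omega.$$

**Theorem 3.1.** Let $\omega_1,\dots,\omega_n$ be iid, let $H$ be an entropy bound for $\mathcal H$, and let $\rho\ge C\ln(2|\mathcal H|/\delta)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\min_{p\in\mathcal P_{\rho,n}}\sum_ip_ih(\omega_i)\le\mathbb Eh+\frac Cn\left(\int_0^1H(\eta)\,d\eta+\ln\frac2\delta\right).$$

**Corollary 3.1.** With probability at least $1-1/n$, for all $x\in\mathcal X$ and $\rho\ge\rho_2:=CNL$,
$$G_\rho(x)-F_P(x)\le e_2:=C\big(kL+L^{3/2}\sqrt{bkN}\big)/n.$$

Both statements are proved in Appendix B. Lemma 3.2 and Corollary 3.1 give all the upper bounds in Theorem 2.1. For its first line, use $G_\rho\le\hat F$ and $s(x)\le1$.

**Two radii suffice.** For $j=1,2$, let $\hat x_j$ maximize $G_{\rho_j}$. Let $\hat x$ be the one with the larger value of $G_{\rho_j}(\hat x_j)-e_j$. With probability at least $1-2/n$,
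$$F_P(\hat x)\ge G_{\rho_j}(x)-e_j\quad\text{for all }x\in\mathcal X\text{ and }j=1,2.$$
Take expectations, apply (1), and swap round. This proves the upper bound in Theorem 2.2.

The confidence bounds hold uniformly in $x$, so they also cover approximate maximizers such as those of [13, 17]. An $\alpha$-approximation replaces $G_{\rho_j}(x)$ above by $\alpha G_{\rho_j}(x)$.

**Comparison with previous bounds.** The constant choice $H\equiv\ln|\mathcal H|$ recovers the usual remainder [6, 8]. For the multilinear extension with $b=1$ and $N=\sqrt{kn}$, that remainder and ordinary uniform convergence both give $\tilde O(\sqrt{k/n})$. The true rate at large radii is $\tilde\Theta((k/n)^{3/4})$.

The gain is not specific to submodularity. Consider bounded Lipschitz losses of linear predictors in the unit $\ell_1$ ball of $\mathbb R^N$, with features in $[-1,1]^N$. Maurey sampling gives $H(\eta)=\tilde O(\min\{N,\eta^{-2}\})$ on a $1/n$-net. The remainder therefore falls from $\tilde O(N/n)$ to $\tilde O(\sqrt N/n)$.

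## 4 Hard Instances

### 4.1 Hidden hedges

Our first construction uses Hadamard matrices and hidden signs. Together, the signs determine a fractional solution with an elevated mean and little or no variance. The sample reveals too little about them to identify any comparably good item.

**Lemma 4.1.** If $N\ge4096kL^3$, then
$$R(\sigma)=\tilde\Omega\Big(\min\big\{\sqrt{bk/n},\ \sigma\sqrt{N/n}+\sqrt{bkN}/n\big\}\Big).$$

Appendix C proves this lemma and Theorem 2.3.

### 4.2 Many unrelated sets

Our second construction assigns arbitrary rewards to exponentially many sets, using only items of value at most $1/k$.

**Lemma 4.2.** $R(\sigma)\ge c\big(k/n+\sigma\sqrt{k/n}\big)$.

Appendix D proves this lemma and Theorem 2.4.

If $N<4096kL^3$, the bound of Lemma 4.2 dominates the expression in Lemma 4.1 up to logarithms. The two lemmas therefore complete Theorem 2.2. The three lower bounds in Theorem 2.1 then follow from (2), with $\sigma=1$, $\sigma=\sqrt{bk/N}$ and $\sigma=0$ respectively.

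## 5 Conclusion

The multilinear relaxation retains a precisely quantifiable part of the benefit of variance regularization. It is weaker than DRO over sets when the comparator is a set, and it is minimax optimal when the comparator is fractional. Its restriction to product distributions costs a correlation gap, but also limits the variance that a solution can hide. Our rates are worst-case, so they are consistent with the empirical gains in [13]. We have not determined the exact logarithmic factors.

## A Variance Hidden by Independent Rounding

**Proof of Lemma 3.1.** Multilinearity gives the mean. The first partial derivatives of $F$ lie in $[0,b]$, and its second partial derivatives are nonpositive. Hence $Z=(\ell/b)F(x')$ is a normalized monotone submodular function of $\ell N$ independent bits, with marginal gains at most 1.

Such a function is self-bounding [16]. It therefore satisfies [2, Corollary 3.7 and Theorem 6.12]
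$$\operatorname{Var}Z\le\mathbb EZ,\qquad\Pr(|Z-\mathbb EZ|>u)\le2\exp\Big(-\frac{u^2}{2\mathbb EZ+u}\Big).$$
Substitute $\mathbb EZ\le\ell/b$ and $u=\eta\ell/b$. ∎

**Proof of Lemma 3.2.** We use the empirical Bernstein inequality [8, Theorem 4]. For iid variables in $[0,1]$ with unbiased sample variance $V_n$, the sample mean exceeds the true mean by at most $\sqrt{2V_nu/n}+7u/(3(n-1))$, except with probability $2e^{-u}$.

Apply it to every $S\subseteq V$, with $u=t_S:=|S|\ln N+\ln(6n)$. Since $\sum_SN^{-|S|}\le e$, the total failure probability is at most $1/n$. Identifying sets with their indicator vectors, we obtain
$$\hat F(S)-F_P(S)\le2\sqrt{s^2(S)\,t_S/n}+5t_S/n\quad\text{for all }S.$$

Now let $S\sim x$, so that $\mathbb Et_S\le t$. Centering a vector is an orthogonal projection. Lemma 3.1 with $\ell=1$ therefore gives
$$\mathbb E_Ss^2(S)\le s^2(x)+\frac1n\sum_i\operatorname{Var}_Sf_i(S)\le s^2(x)+b.$$
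Average the previous inequality over $S$ and apply Cauchy–Schwarz. ∎

## B The Entropy Integral

### B.1 Proof of Theorem 3.1

Put $\epsilon=1/18$ and $Q=4\epsilon^{-2}\ln(8|\mathcal H|/\delta)$, and take $\rho\ge Q$. Write $\Sigma\varphi=\sum_i\varphi(\omega_i)$ and $\mathsf M\varphi=n\mathbb E\varphi$. Both are measures of total mass $n$. Below, $(X,Y)$ denotes either ordering of $(\Sigma,\mathsf M)$.

**Clipping.** Fix $h$ and let $g=h-\mathbb Eh$. If $\mathsf M\{g\ne0\}\le Q$, put $\theta=0$ and $\kappa=\operatorname{sign}g$. Otherwise, choose $\theta>0$ with $\mathsf M\min\{g^2/\theta^2,1\}=Q$, and let $\kappa$ be $g/\theta$ clipped to $[-1,1]$. These choices do not depend on the sample. With $g^\pm=(\pm g-\theta)_+$, we have
$$g=\theta\kappa+g^+-g^-,\qquad\kappa g=\theta\kappa^2+g^++g^-.\tag{3}$$

Both $\Sigma\kappa$ and $\Sigma\kappa^2$ have variance at most $Q$. By Bernstein's inequality, each of their four tails at distance $\epsilon Q$ has probability at most $e^{-\epsilon^2Q/4}$. So with probability at least $1-\delta/2$, for all $h$,
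$$|\Sigma\kappa-\mathsf M\kappa|\le\epsilon Q,\qquad|\Sigma\kappa^2-\mathsf M\kappa^2|\le\epsilon Q.\tag{4}$$

**Level sets.** For a fixed event $B\subseteq\Omega$, Chernoff's bounds give $X(B)\le(1+\epsilon)Y(B)+Ct$ for both orderings, except with probability $2e^{-t}$.

For each $\eta=2^{-j}$ with $j\ge1$, apply this to all events $\{h'>a\}$ and $\{h'<a\}$, where $h'\in\mathcal N_\eta$ and $a\in\eta\mathbb Z\cap[-3,3]$. There are at most $14e^{H(\eta)}/\eta$ such events. With $t=H(\eta)+\ln(56/(\eta^2\delta))$, the failure probabilities over all scales sum to at most $\delta/2$.

Given $h$ and $u\in(0,1]$, choose a dyadic $\eta\in(\epsilon u/6,\epsilon u/3]$ and a grid point $a\in[\mathbb Eh+u+\eta,\ \mathbb Eh+u+2\eta]$. Wherever $|h'-h|\le\eta$,
$$g>(1+\epsilon)u\ \Longrightarrow\ h'>a\ \Longrightarrow\ g>u.$$
Average over the random approximation $h'$. Its failures have expected mass at most 1 under either measure. The same argument applies to $-g$, so
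$$X\{\pm g>(1+\epsilon)u\}\le(1+\epsilon)\,Y\{\pm g>u\}+C\Big(H(\epsilon u/6)+\ln\frac2{u\delta}\Big).$$

For $u>1$ the left side vanishes. Integrate over $u>\theta$, and use
$$g^\pm\le(\pm g-(1+\epsilon)\theta)_++\epsilon\theta\kappa^2,\qquad X\kappa^2\le2Q.$$
This yields
$$Xg^\pm\le(1+3\epsilon)Yg^\pm+2\epsilon\theta Q+E,\qquad E:=C\Big(\int_0^1H+\ln\frac2\delta\Big).\tag{5}$$

**Combining the scales.** From (5),
$$\begin{aligned}(\mathsf M-\Sigma)g^-&\le3\epsilon\Sigma g^-+2\epsilon\theta Q+E,\\(\Sigma-\mathsf M)g^+&\le3\epsilon\Sigma g^++2\epsilon\theta Q+E.\end{aligned}$$
For the second line, note that its left side is positive only when $\mathsf Mg^+<\Sigma g^+$. Since $\mathsf Mg=0$, equations (3) and (4) give
$$\Sigma g\le5\epsilon\theta Q+3\epsilon\Sigma(g^++g^-)+2E\le6\epsilon\,\Sigma(\kappa g)+2E.$$
The last step uses $\theta\Sigma\kappa^2\ge(1-\epsilon)\theta Q$, which also holds when $\theta=0$.

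**The adversary.** Let $\bar\kappa=\Sigma\kappa/n$ and set $np_i=1-(\kappa(\omega_i)-\bar\kappa)/2$. Then $p$ is a probability vector, and $\frac12\|np-\mathbf 1\|^2\le\Sigma\kappa^2/8\le\rho$. Since $\kappa g\ge0$ and $\epsilon=1/18$,
$$n\sum_ip_ig(\omega_i)=\Big(1+\frac{\bar\kappa}2\Big)\Sigma g-\frac12\Sigma(\kappa g)\le\frac32\Big(\frac13\Sigma(\kappa g)+2E\Big)-\frac12\Sigma(\kappa g)=3E.\qquad∎$$

### B.2 Proof of Corollary 3.1

Round the coordinates of $x$ down to multiples of $1/(nN)$. This changes every $F(x)$, and hence $G_\rho(x)$ and $F_P(x)$, by at most $1/n$. The maps $f\mapsto F(x)$ for rounded $x$ form a class $\mathcal H$ with $\ln|\mathcal H|\le NL$.

To approximate at scale $\eta$, apply Lemma 3.1 with $\ell=\lceil3b\ln(4n)/\eta^2\rceil$. The error exceeds $\eta$ with probability at most $1/(2n)$.

The entries of the integer vector $\ell x'$ have a sum $T$ with $\mathbb Ee^T\le e^{2k\ell}$. Thus $T>2k\ell+\ln(2n)$ with probability at most $1/(2n)$, and in that case we replace $x'$ by zero. At most $(N+1)^{2k\ell+\ln(2n)}$ vectors remain.

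We may also use $\mathcal H$ itself as the approximating family. Since $bk\ge1$, an entropy bound is therefore
$$H(\eta)=CkL+C\min\{NL,\ bkL^2/\eta^2\}.$$
Its integral is $O(kL+L^{3/2}\sqrt{bkN})$. Apply Theorem 3.1 with $\delta=1/n$. ∎

## C The Hadamard Construction

### C.1 Parameters and distribution

Assume $N\ge4096kL^3$. Let $r=\lfloor bk\rfloor$, and let $m$ be the largest power of two with
$$W:=rm\le\min\{N/4,\ 1024nL^3\}.$$
Then $W\ge512kL^3$, $m\ge512L^3$ and $W=\tilde\Theta(\min\{N,n\})$. Let $A$ be block diagonal with $r$ Hadamard blocks of order $m$, so that $AA^\top=mI$. Set
$$v=\frac1{2L},\qquad\gamma=\frac1{4\sqrt{mL}},\qquad q_0=\min\Big\{1,\ \frac W{54\cdot512\,nL^2}\Big\}=\tilde\Theta(W/n).$$

For a parameter $q\in[q_0,1]$, put
$$\beta=\sqrt{q_0/q},\qquad v_1=v(1+\beta\gamma),\qquad\Gamma=v\gamma q\beta=\tilde\Theta\big(\sqrt{qbk/n}\big).\tag{6}$$
Since $C_0$ is large, $\Gamma\ge(nN)^{-2}$.

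We use $2W$ items $(j,\tau)$, with $j\in[W]$ and $\tau=\pm1$. All other items have weight zero. Fix signs $z\in\{\pm1\}^W$. A sample from $P_z$ is $f(S)=\min\{1,\sum_{e\in S}w_e\}$, where $w$ is drawn as follows.

- With probability $1-q$, the sample is *neutral*: every $w_{j,\tau}$ equals $v_1/k$.
- Otherwise, draw a uniform row $i\in[W]$ and a sign $\xi$ with mean $\beta z_i$. Set $w_{j,\tau}=\frac{vr}k\big(|A_{ij}|+\xi\tau A_{ij}\big)$.

All weights lie in $[0,b/L]$, so $f\in\mathcal F_b$.

The truncation at 1 has little effect. Suppose $\langle w,x\rangle\le1/L$, and let $Y=L\sum_{e\in S}w_e$ for $S\sim x$. Then $\mathbb Ee^Y\le e^2$, so
$$0\le\langle w,x\rangle-F(x)=\mathbb E(Y-L)_+/L\le e^{2-L}=:\varepsilon_0.\tag{7}$$

Call $z$ *typical* if $\|A^\top z\|_\infty\le\sqrt{mL}$. By Hoeffding's inequality, a uniform $z$ is typical except with probability $(nN)^{-4}$.

### C.2 The hedge

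**Claim C.1.** For typical $z$, some $x^*\in\mathcal X$ has $F_P(x^*)\ge v_1-\varepsilon_0$ and $\sigma(x^*)\le2v\gamma\sqrt q$. If $q=q_0$, then $x^*$ can be taken riskless.

*Proof.* For $a\le1$ and $y\in\mathbb R^W$, define
$$u=A^\top(z_iy_i)_{i\in[W]},\qquad x_{j,\tau}=\frac k{2W}(a+\tau u_j).$$
This vector lies in $\mathcal X$ whenever $\|u\|_\infty\le a$. Its linear value $\langle w,x\rangle$ is $av_1$ on a neutral sample. Because $AA^\top=mI$, its linear value on the sample $(i,\xi)$ is $v(a+\xi z_iy_i)$.

Take $a=1$ and $y=\gamma\mathbf 1$, so that $\|u\|_\infty\le1/4$. The linear value has mean $v_1$ and standard deviation at most $v\gamma\sqrt q$. The first assertion follows from (7) and $\varepsilon_0\le\Gamma\le v\gamma\sqrt q$.

Now let $q=q_0$. Then $\xi=z_i$, so there are only $W+1$ kinds of sample. We compensate exactly for truncation. Given $e=(e_0,\dots,e_W)\in[0,\varepsilon_0]^{W+1}$, take
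$$a=\frac{v_1-\varepsilon_0+e_0}{v_1},\qquad y_i=\frac{v_1-\varepsilon_0+e_i}v-a.$$
Then $|y_i-\gamma|\le\varepsilon_0/v$, and hence $\|u\|_\infty\le1/4+m\varepsilon_0/v\le a\le1$. The $W+1$ linear values are $v_1-\varepsilon_0+e_i$.

By (7), the corresponding truncation losses define a continuous map from $[0,\varepsilon_0]^{W+1}$ to itself. At a fixed point, which exists by Brouwer's theorem, every sample has $F(x)=v_1-\varepsilon_0$. ∎

### C.3 What the sample reveals

**Claim C.2.** Let $z$ be uniform. Except with probability $2(nN)^{-4}$, the posterior mean of $\mathbb E_{P_z}w_{j,\tau}$ is at most $(v_1-3\Gamma/4)/k$ for all $j,\tau$.

*Proof.* Reveal $(i,\xi)$ for every non-neutral sample, and let $\hat z=\mathbb E[z\mid\text{data}]$. The posterior mean in question, multiplied by $k$, is
$$v_1-\Gamma+vq\beta\,\tau(A^\top\hat z)_j/m.\tag{8}$$

Condition on the number $n_i$ of samples from each row. The $\hat z_i$ are then independent and symmetric. Each observed sign carries at most $\beta^2$ nats about $z_i$, so Pinsker's inequality gives $\mathbb E[\hat z_i^2\mid n_i]\le2\beta^2n_i$.

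The number $n_B$ of samples from a block $B$ is $\mathrm{Bin}(n,q/r)$. Therefore
$$\mathbb E\exp\Big(\sum_{i\in B}\hat z_i^2\Big)\le\mathbb Ee^{4\beta^2n_B}\le e^{54nq\beta^2/r}\le e^{m/(512L^2)}.$$
Since $L\le m/(512L^2)$, all blocks satisfy $\sum_{i\in B}\hat z_i^2\le m/(256L^2)$, except with probability $re^{-L}$.

Given the magnitudes $|\hat z_i|$, their signs are independent and uniform. Hoeffding's inequality then gives
$$\|A^\top\hat z\|_\infty\le\sqrt{m/L}/16=\gamma m/4,$$
except with additional probability $2We^{-L/2}$. Substitute this into (8). ∎

### C.4 Proof of Lemma 4.1

Each $f$ is at most its linear part. By Claim C.2, every rule therefore satisfies
$$\mathbb Ef_{P_z}(\hat S)\le v_1-3\Gamma/4+2(nN)^{-4}$$
when $z$ is uniform. Conditioning on $z$ being typical changes this expectation by at most $(nN)^{-4}$. Thus, for some typical $z$, the regret against $x^*$ is at least $\Gamma/2$.

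Choose $q=\max\{q_0,\min\{1,\sigma^2m\}\}$. If $q=q_0$, then $x^*$ is riskless. Otherwise $\sigma(x^*)\le2v\gamma\sigma\sqrt m\le\sigma$. Considering $N\ge n$ and $N<n$ separately, we see that
$$q=\tilde\Omega\big(\min\{1,\ N/n+\sigma^2N/(bk)\}\big).$$
The lemma follows from (6). ∎

### C.5 Proof of Theorem 2.3

Let $S_0$ consist of $k$ unused items, each given weight $v_0/k$ in every sample, where $v_0=v_1-\Gamma/2$. Then $S_0$ is riskless with value $v_0$.

Let $\mu k$ be the mass that $\hat x$ places on the items $(j,\tau)$. On the event of Claim C.2, the posterior mean of $F_P(\hat x)$ is at most $v_0-\mu\Gamma/4$. By (6), it suffices to show that $\mu=\tilde\Omega(1)$ with constant probability. We use $q=q_0$ for the first assertion and $q=1$ for the second. Fix a typical $z$.

First, $G_\rho(x^*)\ge v_0+\Gamma/4$ with probability at least $3/4$. If $q=q_0$, this holds surely, because $x^*$ is riskless. Suppose instead that $q=1>q_0$. Then $W\ge N/8$, so $nq_0=\tilde\Omega(N)$. By (1) and Claim C.1,
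$$\mathbb E|G_\rho(x^*)-F_P(x^*)|\le\sigma(x^*)\frac{1+\sqrt{2\rho}}{\sqrt n}\le2\Gamma\,\frac{1+\sqrt{2\rho}}{\sqrt{nq_0}}.$$
This is at most $\Gamma/32$ when $\rho\ll N$ and $k\ll N$, and Markov's inequality applies.

Second, the variable $kw_{j,\tau}-v_1$ has absolute value at most $r$ and second moment at most $qr$. By (8) with $z$ in place of $\hat z$, its mean is at most $4L\Gamma$. Bernstein's inequality and a union bound show that, with probability at least $3/4$, all these variables have empirical mean at most
$$4L\Gamma+C\sqrt{qrL/n}+CrL/n=\tilde O(\Gamma).$$
Here we used $r/n\le W/n=\tilde O(q)$.

When both events occur,
$$v_0+\Gamma/4\le G_\rho(\hat x)\le\hat F(\hat x)\le v_0+\mu\,\tilde O(\Gamma).$$
Hence $\mu=\tilde\Omega(1)$. Averaging over $z$ gives a distribution $P_z$ with the claimed loss. ∎

## D Arbitrary Rewards on Separated Sets

### D.1 The embedding

**Lemma D.1.** Let $d=k\ln(N/k)$. There are a family $\mathcal A$ of $k$-sets with $d/4\le\ln|\mathcal A|\le d$, and a map $\pi$ from feasible sets to $\mathcal A$ that fixes $\mathcal A$, with the following property. For every $y\in[0,1]^{\mathcal A}$, there is $f_y\in\mathcal F_{1/k}$ such that
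$$f_y(S)\le3/4+y_{\pi(S)}/64\quad\text{for all feasible }S,$$
with equality for $S\in\mathcal A$.

*Proof.* Take $k$ disjoint groups of size $a=\lfloor N/k\rfloor$. Greedily choose transversals that pairwise agree in at most $k/2$ groups. Each choice excludes at most $2^ka^{k/2}$ transversals, so we obtain at least $(a/4)^{k/2}\ge e^{d/4}$ of them. Their pairwise symmetric differences have size at least $k$. Define
$$f_y(S)=\phi(|S|)+\sum_{T\in\mathcal A}y_T\,\psi(|S\triangle T|),$$
$$\phi(u)=1-\Big(1-\frac u{2k}\Big)_+^2,\qquad\psi(u)=\frac1{64}\Big(1-\frac{4u}k\Big)_+^2.$$

Consider four sets $S$, $S+i$, $S+j$ and $S+i+j$. Since $k\ge4$, at most one $T$ contributes to any of them. If none does, monotonicity and submodularity follow from those of $\phi(|S|)$.

If one does, then $|S|<5k/4$. In this range, the first difference of $\phi$ is at least $1/(4k)$ and its second difference is $-1/(2k^2)$. On $[0,\infty)$, we have $|\psi'|\le1/(8k)$, and $\psi'$ is $1/(2k^2)$-Lipschitz. Hence $f_y$ is monotone and submodular.

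Also $f_y(\emptyset)=0$, $f_y(V)=1$, and singletons have value $\phi(1)\le1/k$. Let $\pi(S)$ be the member of $\mathcal A$ at distance less than $k/4$ from $S$, or an arbitrary member if there is none. The inequality follows from $\phi(k)=3/4$. ∎

### D.2 Proof of Lemma 4.2

Let $q=\max\{\sigma^2,k/(4n)\}$ and $\beta=\sqrt{k/(4nq)}$. Choose $T^*\in\mathcal A$ uniformly. With probability $1-q$, a sample has $y=\mathbf 1$. Otherwise the $y_T$ are independent fair bits, except that $y_{T^*}$ has mean $(1+\beta)/2$.

If $\beta=1$, then $T^*$ is riskless. Otherwise its variance is at most $q=\sigma^2$.

The $n$ samples have KL divergence at most $nq\beta^2=k/4$ from the version with no biased bit. Since $\ln|\mathcal A|\ge k\ge4$, Fano's inequality gives $\pi(\hat S)\ne T^*$ with probability at least $1/2$. The regret is thus at least $q\beta/256=\sqrt{qk/n}/512$. ∎

### D.3 Proof of Theorem 2.4

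Let $\gamma=\sqrt{d/n}/32$ and fix $S_0\in\mathcal A$. In every sample, put $y_{S_0}=1/2+\gamma$. Call the other members of $\mathcal A$ *decoys*, and give them independent fair bits. Then $S_0$ is optimal and riskless. Since $C_0$ is large, $d$ is large, and each exceptional event below has probability at most $1/6$.

Let $\ell=\lceil n(1/2+3\gamma)\rceil\le n(1/2+4\gamma)$. By the standard estimate for binomial coefficients, a decoy receives exactly $\ell$ ones with probability at least
$$\frac{e^{-4n(4\gamma)^2}}{n+1}=\frac{e^{-d/16}}{n+1}.$$
Because $n\le e^{d/20}$, the expected number of such decoys is at least $2n^2$. By Chebyshev's inequality, there are at least $n^2$ of them, except with probability $2/n^2$.

Condition on which decoys these are. In any one sample, their rewards are independent bits with mean $\ell/n$. Except with probability $ne^{-2n^2\gamma^2}$, their uniform mixture has reward at least $1/2+2\gamma$ in *every* sample. Its robust reward is then at least $1/2+2\gamma$ at every radius.

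On the other hand, except with probability $e^{-d}$, no decoy has empirical mean above $1/2+32\gamma$.

Let $\mathcal D$ be a maximizer, and let $\mu=\Pr_{S\sim\mathcal D}(\pi(S)\ne S_0)$. The robust value is at most the empirical mean, so Lemma D.1 gives
$$2\gamma\le(1-\mu)\gamma+32\mu\gamma.$$
Thus $\mu\ge1/31$, and the regret of $\mathcal D$ is at least $\mu\gamma/64\ge c\sqrt{d/n}$. ∎
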